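\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{A Unified Converse for Independently Interleaved Codes over Single-Source and Single-Destination Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Chung showed that most random coding bounds of network information theory follow from one achievability theorem. We prove a converse for a part of that theory. We consider discrete memoryless networks of arbitrary topology in which one node, the hub, is either the only source (without feedback) or the only destination (and does not transmit). Every other node operates block by block with an arbitrary code, but orders each block by its own independent random interleaver. Only the hub knows all the interleavers. Equivalently, the other nodes draw their codes independently from arbitrary permutation-invariant ensembles.

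For long blocks, with control messages of vanishing rate allowed, we determine exactly which private-message rates and joint types are achievable. The rate region is the distributed decode-and-forward region when the hub is the source, and the noisy network coding region when it is the destination. In particular, Marton's region without superposition is optimal in this class for any number of receivers. For two receivers, if the interleavers preserve a common layer that both decode, the exact region is Marton's complete inner bound. The results do not bound codes that are aligned across nodes, which can do better.
\end{abstract}

\section{Introduction}

Most achievable regions in network information theory are proved with randomly drawn codebooks. Lee and Chung \cite{LC} identified the common core of these proofs. They described a network problem by a target joint distribution and gave one single-letter theorem, made of packing and covering inequalities, that contains most known random coding bounds. They also observed that reversing the flow of information exchanges the two kinds of inequalities. Their theorem comes without a converse.

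Such bounds need not be optimal among all codes. Two encoders can gain by using the same linear code \cite{KM}. Marton's inner bound \cite{Marton} was recently shown to be strictly smaller than its two-letter extension \cite{HLL}. For the unrestricted problems, see also the broadcast formula proposed in \cite{SL} and the uncomputability results in \cite{Unc}. The gains in \cite{KM,HLL} use \emph{alignment}: several nodes agree on a structure on the time slots, such as parity checks or a pairing. Is alignment the only way to improve on random coding? If so, the random coding regions are exact answers to an operational question.

Earlier work in this direction mostly fixes the ensemble or assumes one of its properties. Exact regions under optimal decoding are known for interference networks with random codes \cite{BET,BEK} and for Marton's ensemble \cite{SLK}. Shirani and Pradhan \cite{SP} described single-letter schemes by three axioms, one of which is permutation invariance, and showed that such schemes can be suboptimal. Oblivious relaying \cite{SSSK} hides the users' random codebooks from the relays. Its capacity region is known for one layer of relays with conditionally independent observations \cite{AZCS}. In that model the relays may still be aligned with each other.

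We assume only that the codes of different nodes, apart from one hub, are independently interleaved. Each code may be linear, multi-letter, or of any other form, and the hub may do anything. We obtain the following exact regions for long blocks. In the first two, control messages of vanishing rate are allowed.
\begin{itemize}
\item One source, private messages, any topology: the distributed decode-and-forward (DDF) region \cite{DDF}, extended to noncausal states. For broadcast channels this is Marton's region without superposition, for any number of receivers.
\item One destination, any topology: the noisy network coding (NNC) region \cite{NNC,YA}, extended to lossy reconstruction of correlated sources.
\item Two broadcast receivers whose interleavers preserve a commonly decoded layer: Marton's complete inner bound, including a common message.
\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

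\begin{table}[h]
\caption{Exact regions for restricted classes of codes}\label{tab}
\centering
\begin{tabular}{|l|l|l|}\hline
Work & Networks & Restriction on the codes\\ \hline\hline
\cite{BEK} & One-hop interference & Superposition of random codebooks\\ \hline
\cite{SLK} & Two-receiver broadcast & Marton's ensemble\\ \hline
\cite{AZCS} & One layer of conditionally independent relays & Random user codebooks, hidden from relays\\ \hline
This paper & Any topology, one source or one destination & Independent interleaving\\ \hline
\end{tabular}
\end{table}

The main idea is to build the auxiliary random variable of a node from the \emph{address} of a time slot, that is, the position to which the node's interleaver maps it. In the single-source case we treat the interleavers as a channel state and use the telescoping identity of Gelfand and Pinsker \cite{GP}. The key step is then an entropy inequality for separately shuffled lists, the ``broken samples'' of \cite{DG}. Both converses use the known fact that revealing a few random coordinates makes the others nearly independent \cite{Mon,RT,BGK}. Our merging of the auxiliaries of different cuts is related to the choice between two nested auxiliaries in \cite{LW}.

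Section~\ref{sec:frame} defines the model, and Section~\ref{sec:main} presents the main theorem with examples. Section~\ref{sec:dual} discusses duality. Section~\ref{sec:marton} treats superposition, and Section~\ref{sec:end} concludes. The entropy estimates are proved in the Appendix.

\subsection{Notation}
We write $[i:j]=\{i,\ldots,j\}$, $[K]=[1:K]$, $U_T=(U_k:k\in T)$ and $R(T)=\sum_{k\in T}R_k$. Boldface denotes the whole sequence of a variable over time. All alphabets are finite, logarithms are binary, and $\|\cdot\|$ is the $\ell_1$ norm. Typicality is as in \cite{EK}. By \emph{continuity} we mean the following fact \cite{AF}: if $Z$ has a fixed finite alphabet, then $H(Z|V)$ is uniformly continuous in the law of $(Z,V)$, with a modulus that does not depend on the alphabet of $V$.

\section{Unified Framework}\label{sec:frame}

\subsection{Networks}
A network has a \emph{hub}, node $0$, and \emph{terminals} $k\in[K]$. Following \cite{LC}, sources and states are components of the incoming variables $Y_k$, and reconstructions are components of the outgoing variables $X_k$. The messages $M=(M_1,\ldots,M_K)$ are independent and uniform. There are two kinds of networks.
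\begin{itemize}
\item In a \emph{diverging} network, the hub has the message $M_k$ for terminal $k$. It observes in advance an i.i.d.\ sequence $\bY_0\sim p(y_0)$, independent of $M$, and receives nothing else. The memoryless channel is $p(y_{[K]}|x_{[0:K]},y_0)$.
\item In a \emph{converging} network, terminal $k$ has the message $M_k$ for the hub. The memoryless channel is $p(y_{[0:K]}|x_{[K]})$. The hub produces $\mathbf X_0$ after the last channel use.
\end{itemize}
Any terminal may relay, and cycles are allowed. When unfolded over blocks, these are acyclic networks in the sense of \cite{LC}, with the hub as the first or the last node.

\subsection{Interleaved codes}
Time consists of $B$ blocks of $n$ slots, and $N=nB$. For each terminal $k$ and block $b$, let $(A_{kb1},\ldots,A_{kbn})$ be an independent uniform permutation of $[n]$. We call $A_{kbi}$ the \emph{address} of slot $i$ at terminal $k$. In block $b$, the terminal prepares a word $\xi_{kb}\in\mathcal X_k^n$ and receives a word $\eta_{kb}\in\mathcal Y_k^n$, where
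\[
X_{kbi}=\xi_{kb}(A_{kbi}),\qquad \eta_{kb}(A_{kbi})=Y_{kbi}.
\]
Let $\eta_k=(\eta_{k1},\ldots,\eta_{kB})$. An \emph{interleaved code} consists of the following maps, in which $J$ is a noiseless control message.
\begin{itemize}
\item Diverging network: the hub maps $(M,\bY_0,\bA)$ to $(J,\mathbf X_0)$. Terminal $k$ computes $\xi_{kb}$ from $(J,\eta_{k,<b})$ and estimates $M_k$ from $(J,\eta_k)$.
\item Converging network: terminal $k$ computes $\xi_{kb}$ from $(M_k,\eta_{k,<b})$, and its part of $J$ from $(M_k,\eta_k)$. The hub maps $(J,\bY_0,\bA)$ to $\mathbf X_0$ and an estimate of $M$.
\end{itemize}
The hub may randomize. No other condition is imposed on the maps.

Let $R\in\mathbb R_+^K$ and let $p^*$ be a pmf of $(X_{[0:K]},Y_{[0:K]})$. The pair $(R,p^*)$ is \emph{achievable} if for every $\epsilon>0$ there is an interleaved code with $n\ge1/\epsilon$ and some $B$ such that
\[
\log|\mathcal M_k|\ge N(R_k-\epsilon),\qquad \log|\mathcal J|\le N\epsilon,
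\]
and, with probability at least $1-\epsilon$, all messages are decoded correctly and the joint type of all inputs and outputs is within $\epsilon$ of $p^*$. As in \cite{LC}, the target $p^*$ expresses cost and distortion constraints. We write $\bar p$ for the expected joint type, so $\|\bar p-p^*\|\le3\epsilon$.

\subsection{Independent code ensembles}
The interleavers need not be physical. Consider a random blockwise code without interleavers, and let $\phi_k$ be the collection of all maps of terminal $k$. We call it an \emph{independent ensemble} if $\phi_1,\ldots,\phi_K$ are independent and the law of each $\phi_k$ is unchanged by relabeling the slots of any one block. The hub may depend on $\phi_{[K]}$ arbitrarily.

\begin{proposition}
Every interleaved code defines an independent ensemble. Conversely, for every independent ensemble there is an interleaved code with the same parameters whose failure probability is at most the ensemble average.
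\end{proposition}
\begin{IEEEproof}
Fixed maps composed with independent uniform interleavers form an independent ensemble. For the second claim, composing each $\phi_k$ with its interleavers does not change the joint law of the maps. Let the hub act as it would for the composed maps, and fix the best value of $\phi_{[K]}$.
\end{IEEEproof}

The class thus contains i.i.d.\ codebooks, independently drawn random linear or sparse-graph codes, and randomly permuted versions of arbitrary codes. It excludes a codebook or a linear structure shared by two terminals.

\section{Unified Converse Theorem}\label{sec:main}

Let $Q,U_1,\ldots,U_K$ be finite auxiliary random variables such that $X_k$ is a function of $U_k$. Their joint law with the network variables is \emph{admissible} if it has the form
\[
p(q)\,p(y_0)\,p(u_{[K]},x_{[0:K]}|y_0,q)\,p(y_{[K]}|x_{[0:K]},y_0)
\]
for a diverging network, or
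\[
p(q)\prod_{k=1}^K p(x_k|q)\;p(y_{[0:K]}|x_{[K]})\prod_{k=1}^K p(u_k|x_k,y_k,q)\;p(x_0|u_{[K]},y_0,q)
\]
for a converging network. Its \emph{marginal} is the law of $(X_{[0:K]},Y_{[0:K]})$. In both cases define
\begin{equation}\label{eq:phi}
I_k=I(U_k;Y_k|X_k,Q),\qquad
\Phi(T)=H(U_T|Y_0,Q)-\sum_{k\in T}\big(H(U_k|Q)-I_k\big).
\end{equation}
We write $\Phi(U_T)$ when the choice of auxiliaries matters. Let $\mathcal R$ be the closure of the set of pairs $(R,p)$, $R\in\mathbb R^K$, for which some admissible law with marginal $p$ satisfies
\begin{align}
R(T)&\le\Phi(T)&&\text{for all }T\subseteq[K]&&\text{(diverging)},\label{eq:div}\\
R(S)&\le\Phi(S^c)-\Phi([K])&&\text{for all }S\subseteq[K]&&\text{(converging)}.\label{eq:con}
\end{align}

\begin{theorem}\label{thm:main}
Consider any diverging or converging network and $R\in\mathbb R_+^K$. The pair $(R,p^*)$ is achievable by interleaved codes, with block length tending to infinity and control rate tending to zero, if and only if $(R,p^*)\in\mathcal R$.
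\end{theorem}

\begin{remark}
The converse is uniform in $B$. A fixed, sufficiently large interleaving depth $n$ therefore keeps reliable codes of any length $N$ within a prescribed distance of $\mathcal R$. The case $n=1$ is the unrestricted problem.
\end{remark}

\begin{remark}
Control messages are used only in the direct part, to start or end the block Markov scheme and to cover cuts without slack. The converse applies in particular to codes without them.
\end{remark}

The converse rests on two estimates, proved in the Appendix. Neither assumes that the code is reliable. In both, $n_0$ depends only on $\delta$ and the network.

\begin{proposition}\label{prop:div}
For every $\delta>0$ there is $n_0$ such that the following holds for every interleaved code on a diverging network with $n\ge n_0$ and $H(J)\le N$. There are jointly distributed $Q$, $X_{[0:K]}$, $Y_{[0:K]}$ and $U_k^T$, $k\in T\subseteq[K]$, such that:
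\begin{enumerate}
\item $U_k^T$ determines $X_k$ and is a function of $U_k^{T'}$ whenever $T\subseteq T'$;
\item the law with $U_k=U_k^{[K]}$ is admissible, with marginal within $\delta$ of $\bar p$;
\item for every nonempty $T$,
\begin{align}
\tfrac1N H(\eta_T|J)&\le\sum_{k\in T}H(Y_k|X_k,Q)+\delta,\label{eq:up}\\
\tfrac1N\big(H(\eta_T|M,J)+H(J)\big)&\ge\sum_{k\in T}H(U_k^T,Y_k|Q)-H(U_T^T|Y_0,Q)-\delta.\label{eq:low}
\end{align}
\end{enumerate}
Here $M$ may be any finite random variable independent of $(\bA,\bY_0)$.
\end{proposition}

\begin{proposition}\label{prop:con}
For every $\delta>0$ there is $n_0$ such that, for every interleaved code on a converging network with $n\ge n_0$, some admissible law with marginal within $\delta$ of $\bar p$ satisfies
\begin{align}
\tfrac1N\big(H(\bY_0|\bA,M)+H(J)\big)&\ge H(Y_0|Q)+\Phi([K])-\delta,\label{eq:clow}\\
\tfrac1N H(\bY_0|\bA_T,M_T)&\le H(Y_0|Q)+\Phi(T)+\delta\quad\text{for all }T\subseteq[K].\label{eq:cup}
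\end{align}
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For the converses, let $(R,p^*)$ be achievable. Fix $\delta>0$ and take a code with sufficiently small $\epsilon$.

\subsubsection{Converse for diverging networks}
Subtracting \eqref{eq:low} from \eqref{eq:up} gives
\[
I(M;J,\eta_T)\le N\big(\Phi(U_T^T)+2\delta\big)+2H(J).
\]
By Fano's inequality, the vector $R'$ with $R'_k=R_k-3\delta$ satisfies
\begin{equation}\label{eq:cuts}
R'(T)\le\Phi(U_T^T)\quad\text{for all }T.
\end{equation}
The auxiliaries still depend on the cut. We remove this dependence in two steps.

First we construct, by induction on $j$, variables $U_k\in\{U_k^{[l]}:k\le l\le j\}$, $k\le j$, with
\begin{equation}\label{eq:chain}
\Phi(U_{[l]})\ge R'([l])\quad\text{for all }l\le j.
\end{equation}
The case $j=0$ is empty. Suppose that $U_{[j]}$ is given, and let $U'_k=U_k^{[j+1]}$. For $l\in[0:j]$ put $\Delta_l=\Phi(U_{[l]})-\Phi(U'_{[l]})$, and let $i$ maximize $\Delta_i$. Since $\Delta_0=0$, we have $\Delta_i\ge0$. Set
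\[
U''=(U_1,\ldots,U_i,U'_{i+1},\ldots,U'_{j+1}).
\]
For $l\le i$, \eqref{eq:chain} is unchanged. For $l>i$, since $U_{[i]}$ is a function of $U'_{[i]}$,
\[
H(U'_{[i+1:l]}|U_{[i]},Y_0,Q)\ge H(U'_{[i+1:l]}|U'_{[i]},Y_0,Q),
\]
and so $\Phi(U''_{[l]})\ge\Phi(U'_{[l]})+\Delta_i$. For $l\le j$ this is at least $\Phi(U_{[l]})$. For $l=j+1$ it is at least $R'([j+1])$, by \eqref{eq:cuts}. This completes the induction.

Second, for the final tuple let $v_k=\Phi(U_{[k]})-\Phi(U_{[k-1]})$. Conditioning reduces entropy, so $v(T)\le\Phi(U_T)$ for every $T$. By \eqref{eq:chain} and summation by parts, $\lambda\cdot v\ge\lambda\cdot R'$ whenever $\lambda_1\ge\cdots\ge\lambda_K\ge0$. Repeat the construction for every ordering $\pi$ of the terminals, obtaining vectors $v^\pi$. Then
\[
\max_\pi\lambda\cdot v^\pi\ge\lambda\cdot R'\quad\text{for all }\lambda\in\mathbb R_+^K.
\]
By the separating hyperplane theorem, a convex combination of the $v^\pi$ dominates $R'$. Draw $\pi$ independently with these weights, append it to $Q$, and use the tuple of that ordering. The resulting law is admissible, has the same marginal, and satisfies \eqref{eq:div} for $R'$. Letting $\delta\to0$ gives $(R,p^*)\in\mathcal R$.

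\subsubsection{Converse for converging networks}
For a cut $S$, we forget the interleavers of the terminals in $S$:
\begin{align*}
I(M_S;J,\bY_0|\bA,M_{S^c})
&\le H(J)+H(\bY_0|\bA_{S^c},M_{S^c})-H(\bY_0|\bA,M)\\
&\le2H(J)+N\big(\Phi(S^c)-\Phi([K])+2\delta\big),
\end{align*}
by Proposition~\ref{prop:con}. Fano's inequality gives \eqref{eq:con} for the rates $R_k-3\delta$. Let $\delta\to0$.

\subsubsection{Codebook generation}
The direct part adapts the schemes of \cite{DDF,NNC,YA}. Fix $\epsilon>0$. Choose an admissible law with marginal within $\epsilon$ of $p^*$, and a vector $R'$ satisfying \eqref{eq:div} or \eqref{eq:con} with $|R'_k-R_k|\le\epsilon$. Assume first that $Q$ is constant.

For each terminal and block, independently draw i.i.d.\ words $x_k^n(j)$ from $p(x_k)$. For each $j$, draw conditionally i.i.d.\ words $u_k^n(t|j)$ from $p(u_k|x_k)$. A terminal uses only its own codebooks, applied to its own words. Seen in slot order, it uses permuted codebooks, which the hub knows and which have the same joint law as the original ones. The rules below do not depend on the order of coordinates. Hence we may analyze them without interleavers. Split $M_k$ into pieces $\mu_{k1},\ldots,\mu_{kB}$.

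\subsubsection{Operation and error analysis for diverging networks}
In block $b$, let $j_{kb}=(l_{k,b-1},c_{kb})$ and $t_{kb}=(\mu_{kb},l_{kb})$. The rates of $\mu_{kb}$, $t_{kb}$ and $c_{kb}$ are $(R_k-2\epsilon)^+$, $(I_k-\epsilon)^+$ and $3\epsilon$. The rate of $l_{kb}$ is nonnegative because $R'_k\le\Phi(\{k\})\le I_k$. The rate $r_k$ of $j_{kb}$ is at least $I_k-R'_k+\epsilon$, so
\[
r(T)>\sum_{k\in T}H(U_k)-H(U_T|Y_0)\quad\text{for all nonempty }T.
\]
Under this condition, independent i.i.d.\ codebooks of rates $r_k$ contain, with high probability, a tuple jointly typical with $Y_0^n$ (multivariate covering \cite{LC,EK}).

The hub sets $l_{kB}=1$ and works backward. Given $t_{[K],b}$, which is independent of the codebooks and states of block $b$, it finds $j_{[K],b}$ such that the words $u_k^n(t_{kb}|j_{kb})$ and $Y_0^n$ are jointly typical. It draws $X_0^n$ from $p(x_0|u_{[K]},y_0)$. The control message contains all $l_{k0}$ and $c_{kb}$.

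Terminal $k$ sends $x_k^n(j_{kb})$ and decodes $t_{kb}$ by joint typicality. In the run in which all earlier decisions are correct, the true words and the outputs are jointly typical with high probability. The hub did not examine the words $u_k^n(t|j_{kb})$ with $t\ne t_{kb}$, so they are conditionally independent of the outputs given $x_k^n(j_{kb})$. The rate of $t_{kb}$ is zero or below $I_k$, and decoding succeeds by the packing lemma.

\subsubsection{Operation and error analysis for converging networks}
Now $j_{kb}=(\mu_{kb},t_{k,b-1})$ and $t_{k0}=1$, where $\mu_{kb}$ has rate $R_k$ and $t_{kb}$ has rate $I_k+\epsilon$. Terminal $k$ sends $x_k^n(j_{kb})$. It then scans the words $u_k^n(t|j_{kb})$ and accepts each with probability
\[
\min\big\{1,\;2^{-n(I_k+\epsilon/2)}p(u_k^n|x_k^n,y_k^n)/p(u_k^n|x_k^n)\big\}.
\]
The first accepted index is $t_{kb}$, or $1$ if there is none. By the law of large numbers, a word is accepted with high probability, and its conditional law approaches $p(u_k^n|x_k^n,y_k^n)$ in expected $\ell_1$ distance. The terminals sample independently, so all true words are jointly typical with high probability.

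The control message contains $t_{kB}$ and a random hash of rate $3\epsilon$ of each $j_{kb}$. The hub works backward. Knowing $t_{[K],b}$, it looks for $j_{[K],b}$ with the right hashes whose words are jointly typical with $Y_0^n$. Words with a wrong $j_k$ are independent of the run. The expected number of accepted candidates that are wrong exactly on $S\ne\emptyset$ thus has exponent at most
\[
\sum_{k\in S}\big(R_k+I_k-2\epsilon-H(U_k)\big)+H(U_S|U_{S^c},Y_0)\le-\epsilon,
\]
by \eqref{eq:con}, up to an arbitrarily small typicality term. The hub finally draws $X_0^n$ from $p(x_0|u_{[K]},y_0)$.

In both schemes the control rate is $3K\epsilon+O(1/B)$. Take $B$ and then $n$ large, and fix the terminals' randomness by averaging. For general $Q$, approximate $p(q)$ by the type of a sequence $q_1,\ldots,q_d$. Replace each block by a round of $d$ blocks, and each word by $d$ independent parts drawn under $q_1,\ldots,q_d$. Typicality is tested in each block and the exponents add, which conditions all the above quantities on $Q$.
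\end{IEEEproof}

\subsection{Examples}

\begin{example}[Marton coding \cite{Marton}]
For a broadcast channel $p(y_{[K]}|x_0)$, the variables $Y_0$ and $X_{[K]}$ are constant, and \eqref{eq:div} reads
\[
R(T)\le\sum_{k\in T}I(U_k;Y_k|Q)-\Big(\sum_{k\in T}H(U_k|Q)-H(U_T|Q)\Big).
\]
This is Marton's region without superposition, with time sharing. No independently interleaved decoders can exceed it, even if the encoder is optimized for each realization of the interleavers.
\end{example}

\begin{example}[Distributed decode-and-forward \cite{DDF}]
For a diverging network without state, write $U_k=(X_k,V_k)$. Then
\[
\Phi(T)=H(V_T,X_T|Q)-\sum_{k\in T}\big(H(X_k|Q)+H(V_k|X_k,Y_k,Q)\big),
\]
which is the entropy form of the DDF bound for the cut whose destination side is $T$.
\end{example}

\begin{example}[Noisy network coding \cite{NNC,YA}]
For a converging network, write $U_k=(X_k,\hat Y_k)$. By the factorization of the law, \eqref{eq:con} becomes
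\[
R(S)\le I(X_S;\hat Y_{S^c},Y_0|X_{S^c},Q)-I(Y_S;\hat Y_S|X_{[K]},\hat Y_{S^c},Y_0,Q).
\]
This is the NNC bound. If $R=0$, the $Y_k$ contain correlated sources, and $X_0$ is a reconstruction, the same inequalities characterize lossy source coding by interleaved codes over a noisy multi-hop network.
\end{example}

\section{Duality}\label{sec:dual}

Let $T[k]=\{j\in T:j<k\}$. By the chain rule, \eqref{eq:div} holds if and only if there are numbers $r_k$ with
\begin{equation}\label{eq:d1}
r_k+R_k\le I_k,\qquad r(T)\ge\sum_{k\in T}I(U_k;U_{T[k]},Y_0|Q)
\end{equation}
for all $k$ and $T$. Likewise, \eqref{eq:con} holds if and only if there are numbers $r_k$ with
\begin{equation}\label{eq:d2}
r_k-R_k\ge I_k,\qquad r(S)\le\sum_{k\in S}I(U_k;U_{S[k]\cup S^c},Y_0|Q)
\end{equation}
for all $k$ and $S$. In \eqref{eq:d1} the terminals pack and the hub covers. In \eqref{eq:d2} the terminals cover and the hub packs.

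The conditions at the hub are the compression and decoding inequalities that \cite[Theorem~2]{LC} exchanges under flow reversal. There they are sufficient conditions. By Theorem~\ref{thm:main}, for interleaved codes they are also necessary, so the duality relates two exact regions. As in \cite{LC}, it is a duality of form: the admissible laws differ in the two directions, and we do not claim equal rates.

\section{Broadcast Channels with Superposition}\label{sec:marton}

Superposition coding lets two receivers share a codebook, which Theorem~\ref{thm:main} excludes. We now allow one shared layer. Consider a broadcast channel $p(y_1,y_2|x_0)$ with messages $M=(M_0,M_1,M_2)$ of sizes $\lceil2^{NR_k}\rceil$.

A \emph{layered code} assigns to each $M$ an ordered partition $\mathcal P=\mathcal P(M)$ of the $N$ slots into $B$ blocks of size $n$. Receiver $k$ is given the sequence $\hat\eta_k\in\mathcal Y_k^N$ obtained by permuting its outputs inside each block. The permutations are independent, uniform, and known to the sender. From $\hat\eta_k$ alone, the receiver must recover $(M_0,M_k,\mathcal P)$. There is no control message. A triple is achievable if the error probability tends to zero along a sequence of such codes with $n\to\infty$.

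In superposition coding, the blocks are the level sets of the cloud center. The model describes receivers whose first stage finds the center however the symbols are ordered within these sets, and whose second stages are arbitrary but independently interleaved.

Marton's complete inner bound \cite{Marton}, in the form of \cite{LKP} and \cite[Theorem~8.4]{EK}, is the closure of the set of nonnegative triples such that
\begin{equation}\label{eq:marton}
\begin{aligned}
R_0+R_k&\le I(Q,U_k;Y_k),\\
R_0+R_1+R_2&\le I(Q,U_k;Y_k)+I(U_{3-k};Y_{3-k}|Q)-I(U_1;U_2|Q),\\
2R_0+R_1+R_2&\le I(Q,U_1;Y_1)+I(Q,U_2;Y_2)-I(U_1;U_2|Q)
\end{aligned}
\end{equation}
for $k=1,2$ and some $p(q,u_1,u_2,x_0)$.

\begin{theorem}\label{thm:marton}
For every two-receiver discrete memoryless broadcast channel, the closure of the set of triples achievable by layered codes is Marton's complete inner bound.
\end{theorem}

\begin{IEEEproof}
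If one receiver has zero capacity, both regions reduce to point-to-point coding for the other. Assume that both capacities are positive.

\emph{Converse.} Number the slots block by block, and let $\eta_k$ be $\hat\eta_k$ in this numbering. The code becomes an interleaved code on a diverging network, so Proposition~\ref{prop:div} applies. Take $U_k=U_k^{\{1,2\}}$. Given $\mathcal P$, the sequences $\eta_k$ and $\hat\eta_k$ determine each other. Up to terms $N\cdot o(1)$, we therefore have
\begin{align*}
H(\hat\eta_k)&\le NH(Y_k),\qquad H(\hat\eta_k|\mathcal P)\le NH(Y_k|Q),\qquad H(\hat\eta_k|M)\ge NH(Y_k|U_k,Q),\\
H(\hat\eta_1|M)&+H(\hat\eta_2|M)\ge N\big(H(Y_1|U_1,Q)+H(Y_2|U_2,Q)+I(U_1;U_2|Q)\big).
\end{align*}
The first bound follows from subadditivity and concavity of entropy, and the second is \eqref{eq:up}. The third is \eqref{eq:low} for $T=\{k\}$, since $U_k^{\{k\}}$ is a function of $U_k$. The last follows from \eqref{eq:low} for $T=\{1,2\}$.

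Up to the same terms, Fano's inequality gives
\begin{align*}
N(R_0+R_k)&\le I(M;\hat\eta_k),\\
N(R_0+R_1+R_2)&\le H(M_0,M_k,\mathcal P)+H(M_{3-k}|\mathcal P)
\le I(M;\hat\eta_k)+I(M;\hat\eta_{3-k}|\mathcal P).
\end{align*}
These bounds, and the sum of the first over $k$, give \eqref{eq:marton} with an error $\epsilon\to0$. The choice $Q=X_0$ uniform, with constant $U_k$, makes every right side positive. Time sharing with it, with weight $\sqrt\epsilon$, shows that $(1-\sqrt\epsilon)R$ satisfies \eqref{eq:marton} exactly for small $\epsilon$.

\emph{Achievability.} By the same time sharing, it suffices to treat strict inequalities. After approximating $p(q)$ and splitting its symbols, we may take $Q$ uniform on $[B]$. Use the rate-splitting scheme of \cite[Theorem~8.4]{EK}, in which both receivers decode the cloud center. Draw the centers uniformly among sequences containing each symbol $n$ times, and take their level sets as the blocks. Compared with i.i.d.\ centers, this costs a polynomial factor in the packing bound.

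The permutations fix the true center, so its permuted satellite codebooks have the original law. The sender performs mutual covering on them. Then $\hat\eta_k$ is jointly typical, with high probability, with the center and the selected unpermuted satellite. Other clouds are independent of $\hat\eta_k$, and satellites of other messages are conditionally independent of it given the center. These are the properties used in the standard error analysis, which gives \eqref{eq:marton}.
\end{IEEEproof}

\section{Conclusion}\label{sec:end}

For networks with one source or one destination, the DDF and NNC regions are the exact limits of independently interleaved codes with long blocks and vanishing control rate. With a commonly decoded layer, Marton's complete region is the exact limit for two receivers. Within these models, no improvement of the individual codes enlarges the region. The restriction to one hub is substantive. If both ends of a three-node relay channel know the relay's interleaver, they can undo it and use any blockwise code. Interference networks, multicast through relays, and several superposition layers are not covered here.

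\appendix

\subsection{Entropy of separately shuffled lists}

\begin{lemma}\label{lem}
Let $(A_k,Y_k)_{k\in T}$, $T\subseteq[K]$, be finite random variables with $Y_k\in\mathcal Y_k$. Take $m$ i.i.d.\ copies. For each $k$, shuffle the $m$ pairs $(A_k,Y_k)$ by an independent uniform permutation $\rho_k$, obtaining lists $(\tilde A_k,\tilde Y_k)$. Then
\[
H(\tilde Y_T|\tilde A_T)\ge m\sum_{k\in T}H(Y_k|A_k)-\gamma_m\big(m+I(\rho_T;\tilde A_T)\big),
\]
where $\gamma_m=O(\log\log m/\log m)$ depends only on $m$, $K$ and the sizes $|\mathcal Y_k|$.
\end{lemma}

\begin{IEEEproof}
By the chain rule, the left side is at least $\sum_kH(\tilde Y_k|\tilde A_T,\tilde Y_{T\setminus k})$. Fix $k$. Put $\alpha=(A,Y)=(A_k,Y_k)$ and $\beta=(A_l,Y_l)_{l\ne k}$. Number the i.i.d.\ pairs $(\alpha_i,\beta_i)$ in the order of the $k$th list. The $\beta$'s in their original order then form a list $\tilde\beta$ shuffled by an independent uniform permutation $\pi$. The other lists are obtained from $\tilde\beta$ by independent shuffles. Hence
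\[
H(\tilde Y_k|\tilde A_T,\tilde Y_{T\setminus k})\ge mH(Y|A)-\Gamma,\qquad
\Gamma=I(Y^m;\tilde\beta|A^m).
\]
Moreover,
\begin{equation}\label{eq:D}
D:=I(\pi;\alpha^m,\tilde\beta)=I(\rho_k;\tilde A_T,\tilde Y_T|\rho_{T\setminus k})
\le I(\rho_T;\tilde A_T)+m\sum_l\log|\mathcal Y_l|.
\end{equation}
Let $\Lambda(\alpha,\beta)=p(\alpha,\beta)/(p(\alpha)p(\beta))$. Call a pair \emph{heavy} if $\Lambda>\sqrt m$ and \emph{light} otherwise. Let $\theta$ be the probability that a true pair is heavy.

\emph{Heavy pairs reveal the shuffle.} For fixed $\alpha_i$ and $j\ne i$, Markov's inequality shows that $(\alpha_i,\beta_j)$ is heavy with probability at most $1/\sqrt m$. If pair $i$ is heavy, its partner therefore lies in a set of positions, determined by $(\alpha_i,\tilde\beta)$, of expected size at most $1+\sqrt m$. By Jensen's inequality, the conditional entropy of its position is at most $1+\theta\log(2\sqrt m)+(1-\theta)\log m$. Summing over $i$ and using $\log m!\ge m\log(m/e)$ gives
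\begin{equation}\label{eq:theta}
\theta\le\frac{2(4+D/m)}{\log m}.
\end{equation}

\emph{Light pairs reveal little.} Let $\beta'_i=\beta_i$ if pair $i$ is light, and $\beta'_i=*$ otherwise. Let $\Lambda'$ be the likelihood ratio of $(\alpha,\beta')$. For $b\ne*$ we have $P(\alpha=a,\beta'=b)\le\sqrt m\,P(\alpha=a)P(\beta=b)$. The terms with $\beta'=b$ thus contribute at most $\sqrt m\,P(\beta=b)$ to $\E\Lambda'(\alpha,\beta')$. Those with $\beta'=*$ contribute at most $1$. So $\E\Lambda'(\alpha,\beta')\le\sqrt m+1$.

Let $\mathcal S_j$ be the multiset $\{\beta'_1,\ldots,\beta'_j\}$. The likelihood ratio of $(\alpha_j,\mathcal S_j)$ is $j^{-1}\sum_{i\le j}\Lambda'(\alpha_j,\beta'_i)$, and the terms with $i<j$ have mean one. By Jensen's inequality, $I(\alpha_j;\mathcal S_j)\le\log(1+\sqrt m/j)$. Also,
\[
I(\alpha^{j-1};\mathcal S_j|\alpha_j)\le I(\alpha^{j-1};\mathcal S_{j-1},\beta'_j|\alpha_j)=I(\alpha^{j-1};\mathcal S_{j-1}).
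\]
By induction,
\begin{equation}\label{eq:light}
I(\alpha^m;\mathcal S_m)\le\sum_{j=1}^m\log(1+\sqrt m/j)=O(\sqrt m\log m).
\end{equation}

\emph{Combining the bounds.} Let $(Y''_i,\beta''_i)=(Y_i,\beta_i)$ for heavy pairs and $(*,*)$ otherwise. The list $\tilde\beta$ can be generated from $\mathcal S_m$ and $(\beta''_i)_i$. Given $A^m$ and $(Y''_i)_i$, the pairs are independent, $(\beta''_i)_i$ depends only on the heavy pairs, and $(Y^m,\mathcal S_m)$ depends only on the light pairs. Therefore
\[
\Gamma\le I(\alpha^m;\mathcal S_m)+mH(Y'')
\le I(\alpha^m;\mathcal S_m)+m\big(H_2(\theta)+\theta\log|\mathcal Y_k|\big),
\]
where $H_2$ is the binary entropy. Comparison with a Bernoulli law of parameter $1/\log m$ gives $H_2(\theta)\le\theta\log\log m+O(1/\log m)$. The lemma follows from \eqref{eq:D}--\eqref{eq:light}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:div}}

Split the simplex of pmfs on each $\mathcal Y_k$ into finitely many convex cells, on each of which entropy varies by at most $\delta'=\delta/(2K)$. The proof uses an integer $m$. Here $o(1)$ denotes a term that vanishes as first $n$ and then $m$ tends to infinity, uniformly in $B$ and the code.

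\subsubsection{Symmetrization}
Let the hub privately reorder the slots of each block at random before applying its map, and undo the reordering afterwards. This preserves the joint law of $M$, $J$, the terminals' words and the joint type. The joint law of $(M,J)$ and all slots is now invariant under reordering the slots of any block.

\subsubsection{Groups and pilots}
Put $h_0=\lfloor\sqrt n\rfloor$. Divide the first slots of each block into $\lfloor(n-h_0)/m\rfloor$ \emph{groups} of $m$ slots. The remaining slots are \emph{spare}; there are between $h_0$ and $h_0+m$ of them. For the analysis only, make the following independent random choices.
\begin{itemize}
\item For each block $b$, draw $h_b$ uniformly from $[0:h_0-1]$. The first $h_b$ spare slots are \emph{pilots}.
\item For each group $g$ and terminal $k$, shuffle the $m$ pairs $(A_k,Y_k)$ by a uniform permutation $\rho_{kg}$, obtaining $(\tilde A_{kg},\tilde Y_{kg})$.
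\end{itemize}
Arrange the slots into segments, block by block. Within a block, the pilots come first, then each group, and then the other spare slots.

Fix a nonempty $T$. For a group $g$, let $\omega_g=\tilde Y_{Tg}$ and $\sigma_g=(\rho_{Tg},Y_{0g})$, where $Y_{0g}$ lists the states of the group in slot order. For any other segment $j$, let $\omega_j$ list $(A_T,Y_T)$ on its slots, and let $\sigma_j$ be constant. Let $C$ consist of all $h_b$ and all $\tilde A_{Tg}$, and put
\[
G_j=(M,J,C,\omega_{<j},\sigma_{>j}).
\]
Since the interleavers are uniform, the $\sigma_j$ are independent of each other and of $(M,C)$. Telescoping $H(\omega_{\le j},\sigma_{>j}|M,J,C)$ gives
\[
H(\omega|M,J,C)=H(\sigma|M,J,C)+\sum_j\big(H(\omega_j|G_j)-H(\sigma_j|G_j)\big).
\]
The first term on the right is at least $\sum_jH(\sigma_j)-H(J)$. The group outputs are functions of $(\eta_T,C)$, and the other outputs have entropy $O(B(\sqrt n+m)\log n)$. Hence
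\begin{equation}\label{eq:GP}
H(\eta_T|M,J)+H(J)+N\cdot o(1)\ge\sum_g\big(H(\omega_g|G_g)+I(\sigma_g;G_g)\big).
\end{equation}
In particular, $\sum_gI(\sigma_g;G_g)=O(N)$, with a constant that depends only on the network.

\subsubsection{Near independence within a group}
Fix a group $g$ in block $b$. Write $G_g=(F_g^T,\tilde A_{Tg})$, where $F_g^T$ is everything in $G_g$ except the lists $\tilde A_{Tg}$. Then $F_g^T$ determines $\xi_{kb}$ for $k\in T$, and it determines $F_g^{T'}$ for $T'\subseteq T$. The shuffles of group $g$ are independent of $F_g^T$ and the slots together.

Let $E_1,\ldots,E_m$ be the values of $(A_T,Y_T)$ in the group. Let $F^\circ$ be $F_g^T$ without $h_b$ and the pilots of block $b$. Given $F^\circ$, the slots of the group and the spare slots of the block are exchangeable. Let $e(h)$ be the entropy of $E_1$ given $F^\circ$ and the values of $(A_T,Y_T)$ in $h$ other such slots. It is nonincreasing, and $e(0)=O(\log n)$. Thus
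\[
\sum_{i=1}^mH(E_i|F_g^T)-H(E^m|F_g^T)
=\frac1{h_0}\sum_{h=0}^{h_0-1}\sum_{i=0}^{m-1}\big(e(h)-e(h+i)\big)\le\frac{m^2e(0)}{h_0}.
\]
By Pinsker's inequality, the conditional law of $E^m$ given $F_g^T$ approaches an i.i.d.\ law in expected $\ell_1$ distance as $n\to\infty$.

Apply Lemma~\ref{lem} to this i.i.d.\ law for each value of $F_g^T$, and average. For fixed $m$, the variables $\tilde Y_{Tg}$ and $\rho_{Tg}$ have fixed alphabets, so continuity transfers the inequality to the true law. Since $I(\rho_{Tg};\tilde A_{Tg}|F_g^T)\le I(\sigma_g;G_g)$, the error terms of the lemma sum to $\gamma_mO(N)$. Writing $(A_{kg1},Y_{kg1})$ for the first slot of group $g$, we obtain
\begin{equation}\label{eq:first}
\sum_gH(\omega_g|G_g)\ge m\sum_g\sum_{k\in T}H(Y_{kg1}|A_{kg1},F_g^T)-N\cdot o(1).
\end{equation}

\subsubsection{Auxiliary random variables}
For slot $i$ of group $g$, let $V_{kgi}^T$ be the cell containing the conditional pmf of $Y_{kgi}$ given $(A_{kgi},F_g^T)$. Define
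\[
U_{kgi}^T=\big(X_{kgi},\,(V_{kgi}^{T'}:k\in T'\subseteq T)\big).
\]
By exchangeability, this is the same function of $(A_{kgi},F_g^T)$ for each $i$. Its alphabet does not depend on $m$ or $n$. Let $\Theta_g$ be the joint type over group $g$ of $Y_0$, $X_{[0:K]}$ and all the $U_k^T$. Then $H(\Theta_g)=O(\log m)$.

Choose a group $g$ and one of its slots uniformly. Take the variables of this slot as the single-letter variables, and set $Q=(g,\Theta_g)$. Property 1) holds by construction.

\subsubsection{Proof of \eqref{eq:low}}
Convexity of the cells gives $H(Y_{kg1}|V_{kg1}^T)\le H(Y_{kg1}|A_{kg1},F_g^T)+\delta'$. So \eqref{eq:first} implies
\begin{equation}\label{eq:a}
\frac1N\sum_gH(\omega_g|G_g)\ge\sum_{k\in T}H(Y_k|U_k^T,Q)-\frac\delta2-o(1).
\end{equation}
Let $Z_g$ list the values of $U_T^T$ in group $g$ in slot order. Let $\tilde Z_g$ be the lists obtained from it by the shuffles $\rho_{kg}$. Since $\tilde Z_g$ is a function of $G_g$,
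\[
I(\sigma_g;G_g)\ge I(\sigma_g;\tilde Z_g)=H(\tilde Z_g)-H(Z_g|Y_{0g}).
\]
Given $Z_g$, the shuffled lists are independent and uniform on their type classes. For a uniform slot of this group, it follows that
\begin{align*}
H(\tilde Z_g)&\ge m\sum_{k\in T}H(U_k^T|\Theta_g)-O(\log m),\\
H(Z_g|Y_{0g})&\le H(\Theta_g)+mH(U_T^T|Y_0,\Theta_g).
\end{align*}
Summing over $g$ and combining with \eqref{eq:GP} and \eqref{eq:a} gives \eqref{eq:low} with error $\delta/2+o(1)$.

\subsubsection{Proof of \eqref{eq:up}}
We have $H(\eta_T|J)\le\sum_{k\in T}\sum_bH(\eta_{kb}|\xi_{kb})$. Let $\tau$ be the joint type of $(\xi_{kb},\eta_{kb})$. For a uniform slot of block $b$,
\[
H(\eta_{kb}|\xi_{kb})\le nH(Y_k|X_k,\tau)+O(\log n).
\]
Given $\tau$, the pairs $(X_k^m,Y_k^m)$ of any group $g$ of the block are a sample without replacement. Its law is within $m^2/n$ of the i.i.d.\ law. By continuity,
\[
m\big(H(Y_k|X_k,\tau)-o(1)\big)\le H(Y_k^m|X_k^m,\tau)\le H(\Theta_g)+mH(Y_k|X_k,\Theta_g).
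\]
Averaging over groups gives \eqref{eq:up} with error $o(1)$.

\subsubsection{Admissibility}
The variable $F_g^{[K]}$ contains no channel output of group $g$ or of a later block, and terminals react only to earlier blocks. Given the inputs and states of the group, its outputs are therefore independent of $F_g^{[K]}$ and the addresses. Hence $Y_{[K]}$, given all the other single-letter variables, follows the channel law.

Finally, $p(y_0|q)$ is the type of $m$ i.i.d.\ states, whose expected distance from $p(y_0)$ is $O(m^{-1/2})$. Replace it by $p(y_0)$. Keep all other conditional laws, and where they are undefined choose them to respect property 1). The new law is admissible. By continuity, all the entropies above change by $o(1)$. The marginal, which was $\bar p$ by symmetrization, also changes by $o(1)$. Choosing $m$ and then $n_0$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:con}}

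Here $o(1)$ vanishes as $n\to\infty$, uniformly in $B$ and the code. Symmetrize the hub as before. For one slot, write
\[
L_k=(X_k,Y_k),\quad W=(L_{[K]},Y_0),\quad O=(A_{[K]},Y_0),\quad E=(A_{[K]},W).
\]
Thus $O$ is what the hub sees and $E$ is the full content of the slot. A block subscript denotes all slots of that block. Let $G_b=(M,J,E_{<b},O_{>b})$.

Later blocks and $J$ depend on block $b$ only through the terminals' words. Consequently, given $G_b$, the law of block $b$ is invariant under two operations:
\begin{itemize}
\item reordering its slots;
\item exchanging the addresses $A_k$ of two given slots whenever they have the same $L_k$.
\end{itemize}
Number the slots of block $b$ by $1,\ldots,n$. Let $Q_{b,h,s}$ consist of $G_b$, the values $O_i$ for $i>n-s$, and the values $E_i$ for $h<i\le n-s$. The first $h$ slots are hidden. With $h_0=\lfloor\sqrt n\rfloor$, draw
\[
b\in[B],\qquad h\in[h_0+1:2h_0],\qquad s\in[0:n-2h_0]
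\]
independently and uniformly. Set $Q=(b,h,s,Q_{b,h,s})$. Take the single-letter variables from slot $1$, with $U_k=(A_k,X_k)$. Their marginal is $\bar p$, and $(A_k,Q)$ determines $X_k$. We first show that this law is within $o(1)$ of an admissible one.

\subsubsection{Channel inputs}
Let $\tau=(\tau_k)_k$ be the types of the words $\xi_{kb}$, and let $p_\tau=\prod_k\tau_k(x_k)\,p(y_{[0:K]}|x_{[K]})$. Given $(M,E_{<b})$, each $W_i$ has law $p_\tau$, and any two slots are within $O(1/n)$ of being independent. The type $\hat p$ of $W_1,\ldots,W_h$ thus satisfies $\E\|\hat p-p_\tau\|=o(1)$. By exchangeability, $P_{W_1|Q}=\E[\hat p|Q]$. Since $Q$ determines $\tau$,
\begin{equation}\label{eq:inputs}
\E\|P_{W_1|Q}-p_\tau\|=o(1).
\end{equation}

\subsubsection{Addresses}
For fixed $(b,s)$, exchangeability gives
\[
I(E_1;E_2|Q_{b,h,s})=H(E_1|Q_{b,h,s})-H(E_1|Q_{b,h-1,s}).
\]
Averaging over $h$ yields $I(E_1;E_2|Q)=O(\log n/\sqrt n)$.

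Fix $q$. Let $\nu$ be the law of $E_1$ given $q$, and let $\varepsilon_q=\|P_{E_1E_2|q}-\nu\times\nu\|$. By Pinsker's inequality, $\E\varepsilon_Q=o(1)$. Fix $k$ and write a slot as $(a,l,z)$, where $a$ and $l$ are the values of $A_k$ and $L_k$, and $z$ is the rest. Invariance under exchanging addresses gives
\[
\sum_{l,a,z,a',z'}\big|\nu(a,l,z)\nu(a',l,z')-\nu(a',l,z)\nu(a,l,z')\big|\le2\varepsilon_q.
\]
Moving the sum over $(a',z')$ inside gives $\sum_l\nu(l)d_l\le2\varepsilon_q$, where
\[
d_l=\sum_{a,z}|\nu(a,l,z)-\nu(l,z)\nu(a|l)|\le2\nu(l).
\]
Hence $\sum_ld_l^2\le4\varepsilon_q$ and $\sum_ld_l\le2\sqrt{|\mathcal X_k||\mathcal Y_k|\varepsilon_q}$. The last sum is the change in $\nu$ caused by resampling $A_k$ from $\nu(a_k|l_k)$. Resampling is a contraction in $\ell_1$, so applying it for each $k$ in turn gives
\begin{equation}\label{eq:markov}
\E\Big\|\nu(a_{[K]},w)-\nu(w)\prod_k\nu(a_k|l_k)\Big\|=o(1).
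\end{equation}

\subsubsection{Output of the hub}
The hub's entire observation is determined by $(Q,O_{[h]})$. So
\[
I(W_1;X_{0,1}|O_1,Q)\le I(W_1;O_{[2:h]}|O_1,Q).
\]
Let $\mathcal I=\{1\}\cup[h+1:n]$. For fixed $(b,h)$, exchangeability and the chain rule give
\[
\sum_{s=0}^{n-h}I(W_1;O_{[2:h]}|O_1,Q_{b,h,s})
=I(W_{\mathcal I};O_{[2:h]}|O_{\mathcal I},G_b)\le H(O_{[2:h]})=o(n).
\]
Therefore $I(W_1;X_{0,1}|O_1,Q)=o(1)$. By Pinsker's inequality, \eqref{eq:inputs} and \eqref{eq:markov}, the single-letter law is within $o(1)$ of the admissible law
\[
p(q)\,p_\tau(w)\prod_kp(a_k|l_k,q)\;p(x_0|a_{[K]},y_0,q),
\]
where undefined conditional laws are chosen arbitrarily.

Define
\[
\Psi(T)=H(L_T,Y_0|X_T,Q)-H(L_T|U_T,Y_0,Q).
\]
For an admissible law,
\[
H(L_T,U_T,Y_0|Q)=H(L_T,Y_0|Q)+\sum_{k\in T}H(U_k|L_k,Q),
\]
and the inputs are independent given $Q$. It follows that $\Psi(T)=H(Y_0|Q)+\Phi(T)$. By continuity, it suffices to prove \eqref{eq:clow} and \eqref{eq:cup} with $\Psi$ evaluated under the true law.

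\subsubsection{Proof of \eqref{eq:clow}}
We have
\[
H(\bY_0|\bA,M)=H(\mathbf W|\bA,M)-H(\mathbf W|\mathbf O,M).
\]
The inputs of each block are determined by $\bA$, $M$ and earlier blocks. The first term is therefore $NH(W|X_{[K]})\ge NH(W|X_{[K]},Q)$. The second is at most $H(J)+\sum_bH(W_b|O_b,G_b)$. By exchangeability, the $b$th summand equals
\[
\sum_{s=0}^{n-1}H(W_1|O_1,Q_{b,1,s}).
\]
For $s\le n-2h_0$, the variable $Q_{b,h,s}$ is a function of $Q_{b,1,s}$. The remaining values of $s$ contribute $o(n)$. Thus
\[
H(\mathbf W|\mathbf O,M)\le H(J)+N\big(H(W|O,Q)+o(1)\big).
\]
Since $\Psi([K])=H(W|X_{[K]},Q)-H(W|O,Q)$, this proves \eqref{eq:clow}.

\subsubsection{Proof of \eqref{eq:cup}}
Similarly,
\begin{equation}\label{eq:split}
H(\bY_0|\bA_T,M_T)=H(\mathbf L_T,\bY_0|\bA_T,M_T)-H(\mathbf L_T|\bY_0,\bA_T,M_T).
\end{equation}
Expand the first term block by block. In each block the inputs of $T$ are determined by the conditioning. Revealing $\tau$ costs $O(\log n)$ bits. Subadditivity and \eqref{eq:inputs} then bound the first term by
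\[
N\big(H(L_T,Y_0|X_T,Q)+o(1)\big).
\]
The second entropy in \eqref{eq:split} is at least $\sum_bH(L_{Tb}|A_{Tb},Y_{0b},G_b)$. The values of $(A_T,Y_0)$ in slots $2,\ldots,h$ have entropy $o(n)$. For each $h$, the $b$th summand is therefore at least
\[
H\big(L_{T,\mathcal I}\,\big|\,A_{T,\mathcal I},Y_{0,\mathcal I},G_b\big)-o(n)
\ge\sum_{s=0}^{n-h}H(L_{T,1}|A_{T,1},Y_{0,1},Q_{b,h,s})-o(n).
\]
The last step uses the chain rule, exchangeability and additional conditioning. Averaging over $h$ and summing over $b$ bounds the second entropy from below by
\[
N\big(H(L_T|U_T,Y_0,Q)-o(1)\big).
\]
Substitution in \eqref{eq:split} proves \eqref{eq:cup}. \hfill$\blacksquare$

\end{document}
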